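# Sampling Predicates Instead of States: Polynomial-Time LIA Invariant Learning for Expansive, Ranked and Flat Loops in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven tools often find disjunctive linear invariants quickly, but their known time bounds are exponential in the size of the invariant or in the word size. A recent approach places ε-nets on the program states. It bounds the number of guess-and-check rounds by a logarithm of the size of the state space, but its last dataset can be as large as that space.

We place the ε-net on the space of inequalities instead. For a fixed number of integer variables ranging over $[-N,N]$, this gives expected running time polynomial in $\log N$, the program size, and the number $s$ of inequalities in an unknown invariant. The coefficients and Boolean structure of that invariant are arbitrary. We prove this bound for three classes: expansive loops with polynomially bounded offsets, loops with a ranking function that is constant on the cells of the same $s$ inequalities, and flat affine programs whose root-of-unity eigenvalues are semisimple. The invariant found may be polynomially larger than the unknown one, and for flat programs it has existential quantifiers. Unless NP = RP, no such guarantee holds for all loops, even with two variables and one inequality.

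## 1 Introduction.

A Hoare-style safety proof needs an inductive invariant for every loop. Data-driven verifiers obtain one by proposing a candidate, asking a solver for a counterexample, and proposing again. For integer programs the candidates are usually formulas of linear integer arithmetic (LIA). The basic question about this method is whether it finds an invariant quickly whenever a small one exists.

Kumar, Zhang, Tizpaz-Niari and Tan [21] study this question over a bounded state space $D$. They look for *$d$-$c$ invariants*, which are disjunctions of $d$ conjunctions of $c$ inequalities. They sample ε-nets of states, fit a candidate by simulated annealing, and give a bound of $O(\log|D|)$ on the number of rounds. The bound is reached when ε falls below the reciprocal of the size of the sampled regions, so it does not bound the work by a polynomial in $\log|D|$. They also point out that their guaranteed probability of success is extremely small.

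The obstacle is that a counterexample to induction does not say which of its two states is misclassified. Our starting point is that a *chain* of such counterexamples gives information about inequalities, even when it labels no intermediate state. It lists pairs of states, and every invariant must use an inequality that separates one of these pairs. We keep a weight on every inequality and raise the weights of those that separate a listed pair. An ε-net of inequalities ensures that, for a short chain, only a small share of the total weight is raised.

Throughout, $D=\mathbb Z^n\cap[-N,N]^n$, and running times are for fixed $n$. Our contributions are as follows.

- **A learner.** We give a randomized learner that sees only counterexamples. Suppose that $s$ inequalities define a safe abstraction whose paths lose precision fewer than $L$ times. Then the learner finds an invariant with $O(sL\log(2sL))$ inequalities in expected time $\mathrm{poly}(s,L,\log N)$ (Theorem 5.7).
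- **Expansive loops.** If an expansive loop with offsets at most $\beta$ has any $d$-$c$ invariant, the learner finds an invariant in expected time $\mathrm{poly}(c,d,\beta,\log N)$ (Theorem 6.2). The polynomial depends on the cone that witnesses expansivity. The class includes loops in two or more nonnegative variables with any number of guarded branches whose matrices have positive integer entries.
- **Ranked loops and flat programs.** We obtain polynomial bounds for loops with a small piecewise constant ranking function (Theorem 6.3). We also obtain them for flat affine programs with conjunctive loop guards and no nontrivial Jordan block at a root of unity, where the output is existentially quantified (Theorem 6.5). Flat programs may run for exponentially many steps.
- **Arbitrary loops.** For every LIA loop with a $d$-$c$ invariant, we prove safety up to $L$ steps in expected time polynomial in $c$, $d$, $L$ and the input length (Theorem 6.6). Removing the dependence on $L$ is NP-hard, and so is deciding whether the exact $d$-$c$ shape can be met (Theorem 6.7).

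To our knowledge, these are the first algorithms for inductive LIA invariants of arbitrary Boolean structure whose running time, solver calls included, is polynomial in both the number of inequalities and the word size.

## 2 Related Work.

**Static Techniques.** Template methods solve nonlinear constraints on the coefficients of an invariant [10]. Their known time bounds are exponential in the size of the template. Over unbounded states, the existence of a polyhedral invariant is undecidable [25].

Predicate abstraction [18] with counterexample-guided refinement [8] can be made complete by enlarging the predicate language gradually [20], but this gives no polynomial bound. Chaki et al. [7] select, from an explicit list, a smallest set of predicates that eliminates the spurious paths seen so far. We share their view of refinement as a covering problem. Liang et al. [23] find minimal abstractions by randomly coarsening the finest one. In our setting both the list of predicates and the finest abstraction are exponentially large.

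The closest positive complexity results are those of Feldman et al. [12] and Feldman and Shoham [13]. They infer propositional invariants of certain syntactic forms with polynomially many SAT calls, assuming a reachability condition on the boundary of the invariant. Our assumptions are different, and our time bounds use no oracle.

**Dynamic Techniques.** We use the ICE model of Garg et al. [16]. Houdini [15] is polynomial for conjunctions over an explicit list of predicates. The decision-tree learner of [17] converges by increasing a bound on the constants. Sharma et al. [27] learn Boolean combinations of inequalities by set cover, with guarantees for classifying labeled states. Exponential lower bounds for black-box inference appear in [11]. Boolean combinations of halfspaces in fixed dimension are efficiently learnable from *labeled* examples [2, 6], which an ICE teacher need not supply.

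Our reweighting scheme is that of Clarkson [9] and of Brönnimann and Goodrich [5]. Storing exponentially many weights by grouping equal ones goes back to Maass and Warmuth [24]. What we add is a reduction of inductive invariant learning to an implicit hitting-set problem, and proofs that the reduction is efficient for the classes above.

## 3 Preliminaries.

### 3.1 CHC Systems and Teachers.

Let $N\ge2$, and let $\|\cdot\|$ denote the maximum norm. A *system* consists of a precondition $P\subseteq D$, a postcondition $Q\subseteq D$, and a transition relation $T\subseteq D\times D$ that includes the loop guard. An *invariant* is a set $I\subseteq D$ satisfying the constrained Horn clauses (CHCs)

$$P\subseteq I,\qquad T(I)\subseteq I,\qquad I\subseteq Q .$$

A *teacher* receives a candidate $I$ and accepts it if it is an invariant. Otherwise it returns a counterexample of its choice: a *positive* state $x\in P\setminus I$, a *negative* state $y\in I\setminus Q$, or an *implication pair* $(y,x')\in T$ with $y\in I$ and $x'\notin I$.

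An *LIA system* is given by Boolean combinations of linear inequalities with integer coefficients. The formula for $T$ may also have a fixed number of existentially quantified integer variables. We write $\ell$ for the binary length of the input, including $N$.

### 3.2 Predicates and Cells.

A *predicate* is a set $\{x\in D: w\cdot x\le b\}$ with real $w$ and $b$. It *separates* two states if it contains exactly one of them. For a set $\Pi$ of predicates, write $x\sim_\Pi y$ if no member of $\Pi$ separates $x$ and $y$. The equivalence classes are the *cells* of $\Pi$.

A set has *size* at most $s$ if it is a union of cells of some $s$ predicates. Thus a $d$-$c$ invariant has size at most $cd$.

After a slight increase of each constant $b$, no state lies on a bounding hyperplane. The standard bound for hyperplane arrangements then shows that $k$ predicates have at most

$$\sum_{i=0}^n\binom ki\le (k+1)^n \tag{1}$$

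cells. For $k\ge n$, the sum is also at most $(ek/n)^n$.

### 3.3 ε-Nets.

Let $\mathcal R$ be a family of subsets, called *ranges*, of a finite set $H$. Its VC dimension is the largest size of a set $Y\subseteq H$ such that every subset of $Y$ has the form $Y\cap R$ with $R\in\mathcal R$.

**Theorem 3.1** ([3, 19]). *Let $\mathcal R$ have VC dimension at most $v$, where $v\ge1$. Let $\mu$ be a distribution on $H$, and let $0<\epsilon<1$. With probability at least $1/2$, a sample of $\lceil(8v/\epsilon)\log_2(13/\epsilon)\rceil$ independent draws from $\mu$ meets every range $R$ with $\mu(R)>\epsilon$.*

### 3.4 Lattice Points in Fixed Dimension.

**Theorem 3.2.** *For a fixed number of integer variables, the following tasks take polynomial time.*

1. *Finding a solution of a Boolean combination of rational linear inequalities, or reporting that there is none* [22, 26].
2. *Counting the integer points of a rational polytope* [1].

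By part 1, every LIA system has a polynomial-time teacher when $n$ is fixed.

## 4 Problem Statement: Systems with Shallow Certificates.

Our goal is to find an invariant in time polynomial in $\log N$ and in the size of an unknown invariant. Theorem 6.7 shows that one more parameter is needed. We use the number of times an abstract path can lose precision.

**Definition 4.1.** A *pseudo-run* is a sequence of pairs of states

$$(x_0,y_0),(x_1,y_1),\dots,(x_k,y_k)$$

with $x_0\in P$ and $(y_i,x_{i+1})\in T$ for all $i<k$. It *ends* at $y_k$. A *gap* is a pair with $x_i\ne y_i$, and gaps are counted with repetition. A *$\Pi$-pseudo-run* is one with $x_i\sim_\Pi y_i$ for all $i$.

A pseudo-run without gaps is an execution of the loop.

**Lemma 4.2.** *If an invariant $I$ is a union of cells of $\Pi$, then all states of every $\Pi$-pseudo-run lie in $I$.*

**Definition 4.3.** Let $s,L\ge1$ be integers. An *$(s,L)$-certificate* is a set $\Pi^*$ of at most $s$ predicates such that every $\Pi^*$-pseudo-run ends in $Q$ and has fewer than $L$ gaps.

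*Assumptions.* The learner knows $n$ and $N$ and can query a teacher, which may be adversarial. It is not given the certificate or a bound on its coefficients. The sets $P$, $T$ and $Q$ are arbitrary. Running times exclude the work of the teacher. For an LIA system, including that work adds only a polynomial dependence on $\ell$.

*Design Choice Motivation.* Every safe system has a $(2nN,1)$-certificate, because that many coordinate thresholds make all cells singletons. Certificates therefore measure difficulty without excluding any safe system. Section 6 gives classes in which every small invariant extends to a small certificate.

## 5 Methodology.

Section 5.1 illustrates the method. Sections 5.2 and 5.3 describe its inner and outer loops, and Section 5.4 states the guarantee. All proofs are in Appendix A.

### 5.1 Overview on a Toy Example.

The running example of [21] starts at $(x,y)=(1,1)$, repeatedly replaces $(x,y)$ by $(x+y,x+y)$, and asserts $y\ge1$. Suppose that we have sampled only the predicate $y\le0$.

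We first submit the empty set and receive the positive state $(1,1)$, so we add its cell. We next receive the implication pair $((-5,1),(-4,-4))$ and add the other cell. Finally we receive the negative state $(0,0)$. The three answers form the pseudo-run

$$(1,1)\sim(-5,1)\ \longrightarrow\ (-4,-4)\sim(0,0).$$

By Lemma 4.2, every invariant uses a predicate that separates one of the two gaps. We do not know which gap it is, so we double the weight of every predicate that separates either one. This includes $x\le0$, which is used by the invariant $x\ge1\wedge y\ge1$.

The update is informative when the doubled predicates have small total weight. If the sample is an ε-net, this is automatic: no sampled predicate separates a gap, so the predicates that do separate it carry at most an ε fraction of the weight.

### 5.2 Cell Exploration Loop.

**Definition 5.1.** An *$L$-obstruction* is a pseudo-run that either has exactly $L$ gaps, or has at most $L$ gaps and ends outside $Q$.

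By Definition 4.3, every $(s,L)$-certificate contains a predicate that separates some gap of any given $L$-obstruction.

The inner loop marks cells one at a time. For each marked cell $C$ it stores a state $e_C\in C$ and a pseudo-run $\sigma_C$ whose last pair is $(e_C,e_C)$.

**Algorithm 1: EXPLORE$(\Pi,L)$.** Start with no marked cells and repeat the following steps.

1. Submit the union $I$ of the marked cells. If the teacher accepts, return $I$.
2. On a positive state $x$, mark its cell $C$. Set $e_C=x$ and $\sigma_C=((x,x))$.
3. On a negative state $y$ or an implication pair $(y,x')$, let $C$ be the cell of $y$. Let $\sigma$ be $\sigma_C$ with its last pair replaced by $(e_C,y)$.
   - If the answer was a negative state, or if $\sigma$ has $L$ gaps, return $\sigma$.
   - Otherwise mark the cell $C'$ of $x'$. Set $e_{C'}=x'$, and let $\sigma_{C'}$ be $\sigma$ followed by $(x',x')$.

**Lemma 5.2.** *EXPLORE makes at most $(|\Pi|+1)^n+1$ queries. It returns either an invariant that is a union of cells of $\Pi$, or an $L$-obstruction that is a $\Pi$-pseudo-run.*

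### 5.3 Predicate Sampling Loop.

Let $U=(n+1)!\,N^n$, and define

$$H=\mathbb Z^{n+1}\cap[-U,U]^{n+1},\qquad h=\lceil\log_2|H|\rceil=O(n^2\log(nN)).$$

We read $(w,b)\in H$ as the predicate $w\cdot x\le b$.

**Lemma 5.3.** *Every predicate is represented by an element of $H$.*

Let $S(x,y)$ be the set of elements of $H$ that separate $x$ and $y$. For a pseudo-run $\sigma$, let $S(\sigma)$ be the union of these sets over its gaps.

The outer loop keeps a list $\mathcal O$ of obstructions. The list determines the weights

$$\omega(p)=2^{\#\{\sigma\text{ in }\mathcal O\ :\ p\in S(\sigma)\}},\qquad p\in H .$$

For $Y\subseteq H$, we write $\omega(Y)$ for the total weight of $Y$.

**Algorithm 2: LEARN$(s,L)$.** Set $m=\lceil160\,nsL\log_2(26sL)\rceil$ and start with $\mathcal O$ empty. While $\mathcal O$ has fewer than $4sh$ entries, perform the following *round*.

1. Form $\Pi$ from $m$ fresh independent draws from the distribution $\omega/\omega(H)$.
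2. Run EXPLORE$(\Pi,L)$. If it returns an invariant, return that invariant.
3. Otherwise it returns an obstruction $\sigma$. If $\omega(S(\sigma))\le\omega(H)/(2s)$, append $\sigma$ to $\mathcal O$.

When $\mathcal O$ reaches $4sh$ entries, return NONE.

The next three lemmas give progress, correctness and efficiency.

**Lemma 5.4.** *Conditioned on any history, a round returns an invariant or extends $\mathcal O$ with probability at least $1/2$.*

**Lemma 5.5.** *If an $(s,L)$-certificate exists, LEARN$(s,L)$ never returns NONE.*

**Lemma 5.6.** *For fixed $n$, one can compute $\omega(H)$ and $\omega(S(\sigma))$, and sample exactly from $\omega/\omega(H)$, in expected time $\mathrm{poly}(s,L,\log N)$.*

### 5.4 Putting it all together.

**Theorem 5.7.** *The following hold for every system and every teacher.*

1. *LEARN$(s,L)$ returns either an invariant of size $O(nsL\log(2sL))$ or NONE. It returns NONE only if there is no $(s,L)$-certificate.*
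2. *Its expected number of rounds is at most $8sh=O(sn^2\log(nN))$. With probability at least $1-\delta$, it uses at most $16(sh+\lceil\ln(1/\delta)\rceil)$ rounds.*
3. *For fixed $n$, its expected running time is $\mathrm{poly}(s,L,\log N)$.*
4. *For fixed $n$, there is a learner that is told neither $s$ nor $L$ and has the following guarantee. Whenever an $(s,L)$-certificate exists, it finds an invariant of size $O(sL\log(2sL))$ in expected time $\mathrm{poly}(s,L,\log N)$.*

The invariant is returned as an LIA formula in disjunctive normal form, with at most $(m+1)^n$ conjunctions of $m$ inequalities each. The answer is correct for every outcome of the random choices. From now on, "the learner" means the one in part 4.

## 6 Applications and Comparative Analysis.

### 6.1 Expansive Loops.

**Definition 6.1.** A *cone* is a nonempty closed set $\mathcal C\subseteq\mathbb R^n\times\mathbb R^n$ that is invariant under positive scaling. It is *expansive* if every bounded sequence $(z_i)_{i\in\mathbb Z}$ with $(z_i,z_{i+1})\in\mathcal C$ for all $i$ is identically zero. A system has *offset at most $\beta$* from $\mathcal C$ if every pair in $T$ lies within distance $\beta$ of $\mathcal C$.

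**Theorem 6.2.** *Fix $n$ and an expansive cone $\mathcal C$, and let $\beta\ge1$ be an integer. Suppose a system has offset at most $\beta$ from $\mathcal C$ and has an invariant of size at most $s$. Then it has an*

$$\bigl(s+O(\beta+\log N),\ O(\log N)\bigr)\text{-certificate}.$$

*Consequently, the learner finds an invariant in expected time $\mathrm{poly}(s,\beta,\log N)$, without being told $\mathcal C$, $\beta$ or $s$. The constants depend on $n$ and $\mathcal C$.*

The loop need not terminate. In each of the following examples, the number of branches and their guards are otherwise unrestricted.

- **Hyperbolic updates.** The branches are $x\leftarrow Ax+b_i$ with $\|b_i\|\le\beta$, and the fixed matrix $A$ has no eigenvalue of modulus $1$. The graph of $A$ is expansive: boundedness in the past forces the stable component of an orbit to vanish, and boundedness in the future does the same for the unstable component. The loop of Section 5.1 has eigenvalues $0$ and $2$.
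- **Growth or decay.** For a fixed norm $|\cdot|$ and a fixed $\lambda>1$, each of the cones $\{|x'|\ge\lambda|x|\}$ and $\{|x'|\le|x|/\lambda\}$ is expansive.
- **Dense positive updates.** Let $n\ge2$ and let the guard imply $x\ge0$. The branches are $x\leftarrow A_ix+b_i$, where all entries of $A_i$ are positive integers and $\|b_i\|\le\beta$. Then $\|A_ix\|_1\ge2\|x\|_1$, so one cone serves for all such loops. Dense matrices are the regime in which [21] reports an empirical advantage of data-driven search over GSpacer.

### 6.2 Ranked Loops.

An invariant $I$ is *$(s,L)$-ranked* if it is a union of cells of some $s$ predicates and admits a function $\rho:I\to\{1,\dots,L\}$ that is constant on these cells and strictly decreases along every transition from $I$.

**Theorem 6.3.** *Fix $n$. If a system has an $(s,L)$-ranked invariant, the learner finds an invariant of size $O(sL\log(2sL))$ in expected time $\mathrm{poly}(s,\log N)$.*

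For example, suppose that an integer linear form is at least $1$ under the guard, is at most $N^{O(1)}$ on $D$, and is at least halved by every iteration. Comparing this form with the powers of two turns any invariant of size $s$ into an $(s+O(\log N),O(\log N))$-ranked invariant.

### 6.3 Flat Programs.

A *flat program* has locations $1,\dots,V$, and its states at each location lie in $D$. Location $v$ has a precondition $P_v$, a postcondition $Q_v$, and one self-loop $x\leftarrow A_vx+b_v$ with integer coefficients. The guard of the self-loop is a conjunction of linear inequalities. All other transitions go from a location $u$ to a location $v>u$ and form a relation $T_{uv}$. The sets $P_v$, $Q_v$ and $T_{uv}$ are given by quantifier-free LIA formulas.

An invariant is a family of sets $I_v$ with $P_v\subseteq I_v\subseteq Q_v$ that is closed under all transitions. Its size is the number of predicates needed to define all the $I_v$.

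Kumar et al. propose iterated implication pairs to speed up learning on long runs. On a bounded integer state space, all such pairs often have one short description. The next lemma extends the classical acceleration of matrices with finitely many powers [4, 14] to this setting. Recall that an eigenvalue is *semisimple* if all its Jordan blocks have size one.

**Lemma 6.4.** *Fix $n$. Consider an integer loop $x\leftarrow Ax+b$ on $D$ with a conjunctive guard. Suppose that every root-of-unity eigenvalue of $A$ is semisimple. Then an LIA formula with one existential quantifier that defines the reflexive transitive closure of the loop can be computed in polynomial time.*

**Theorem 6.5.** *Fix $n$. Suppose that a flat program has an invariant of size at most $s$, and that all root-of-unity eigenvalues of all $A_v$ are semisimple. Then an invariant given by existential LIA formulas can be found in expected time $\mathrm{poly}(s,\ell)$.*

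The hypothesis allows all translations. It also allows the loops $x\leftarrow ax+by,\ y\leftarrow y+1$ studied in [21] whenever $a\ne1$.

### 6.4 Arbitrary Loops.

**Theorem 6.6.** *Fix $n$, and suppose that an LIA system has an invariant of size at most $s$. Given $L\ge1$, one can compute in expected time $\mathrm{poly}(s,L,\ell)$ quantifier-free LIA formulas*

$$P\subseteq I_0\subseteq I_1\subseteq\dots\subseteq I_L\subseteq Q\qquad\text{with}\qquad T(I_j)\subseteq I_{j+1}\quad(0\le j<L).$$

*For a uniformly random $j<L$, each transition is a counterexample to $I_j$ with probability at most $1/L$.*

Taking $L=\lceil1/\epsilon\rceil$ gives a candidate that satisfies the precondition and postcondition exactly and fails on at most an ε fraction of the transitions in expectation. The corresponding bound on counterexamples in [21] is conditional on the success of the annealing search.

### 6.5 Limitations and Discussions.

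**The Small Invariant Is Needed.** Safety remains coNP-hard under the restrictions on transitions used above. Let $a_1,\dots,a_r$ be positive integers with sum $Z$, and start at $(x,z)=(0,Z)$. When $z=2^jZ$ with $j<r$ and $0\le x\le z$, move to $(2x,2z)$ or to $(2x+2^{j+1}a_{j+1},2z)$. The state $(2^rt,2^rZ)$ is reachable exactly when $t$ is a subset sum. This loop at least doubles the norm, has a ranking function that depends only on $z$, and unrolls into a flat program.

**Depth and Shape.** The next theorem shows that the restrictions on depth and on the shape of the output cannot simply be dropped.

**Theorem 6.7.**

1. *For LIA systems with $n=2$, it is NP-hard to distinguish those with an invariant of the form $x\le t$ from unsafe ones. This holds for systems with a linear ranking function. It also holds for systems whose updates are translations by unit vectors.*
2. *Assume the strong exponential time hypothesis for randomized algorithms, and fix $\eta>0$. For $n=2$, no algorithm running in time $L^{1-\eta}\,\mathrm{poly}(\ell)$ distinguishes systems with an invariant $x\le t$ from those that violate $Q$ within $L$ steps.*
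3. *For LIA systems with $n=3$, it is NP-hard to decide whether an invariant of size one exists, even among systems that have a $(3,3)$-certificate.*

Candidates can be checked in polynomial time by Theorem 3.2. Hence, unless NP = RP, part 1 rules out any polynomial-time search that finds a quantifier-free LIA invariant with inverse polynomial probability on all loops with a $1$-$1$ invariant. Under the same assumption, Theorem 6.2 cannot be made polynomial in $\log\beta$, since every system has offset at most $N$. Likewise, Theorem 6.3 cannot be extended to linear ranking functions.

**Dimension.** The number of rounds and the number of sampled predicates are polynomial in $n$. The cost of a round is not, and the exponent in our time bounds grows with $n$. We have not implemented the algorithm.

## 7 Conclusion and Future Works.

Sampling inequalities from a reweighted distribution turns implication counterexamples into measurable progress. In fixed dimension, this gives polynomial-time invariant inference for the expansive, ranked and flat classes of Section 6, and polynomial-time bounded proofs for every LIA loop with a small invariant. We do not know whether Theorem 6.5 holds when Jordan blocks at roots of unity are allowed. It is also open whether the factor $L$ in the size of the learned invariant can be reduced.

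## A Proofs for Lemmas and Theorems.

**Proof of Lemma 4.2.** We have $x_0\in P\subseteq I$. If $x_i\in I$, then $y_i\in I$ because the two states share a cell. If $y_i\in I$, then $x_{i+1}\in I$ because $T(I)\subseteq I$. ∎

**Proof of Lemma 5.2.** By induction, every stored $\sigma_C$ is a $\Pi$-pseudo-run with fewer than $L$ gaps. This is clear in step 2.

In step 3 we have $y\in I$, so its cell $C$ is marked and $e_C\sim_\Pi y$. Thus $\sigma$ is a $\Pi$-pseudo-run with at most $L$ gaps. If it is returned, it is an $L$-obstruction. Otherwise it has fewer than $L$ gaps, and appending $(x',x')$ adds none.

Positive states and second states of implication pairs lie outside $I$. Hence every query except the last marks a new cell, and (1) bounds the number of queries. ∎

**Proof of Lemma 5.3.** We use the standard argument for bounding threshold weights. Let $X$ be a predicate. Since $D$ is finite, shifting and scaling its coefficients gives a real solution $(w,b)$ of

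$$w\cdot x-b\le-1\quad(x\in X),\qquad w\cdot x-b\ge1\quad(x\in D\setminus X).$$

The vectors $(x,-1)$ span $\mathbb R^{n+1}$, so this polyhedron has a vertex. The vertex solves $n+1$ independent equations with right-hand sides $\pm1$. Multiply it by the absolute value of their determinant. By Cramer's rule, the result is an integer vector with entries of absolute value at most $(n+1)!\,N^n$. It still defines $X$. ∎

**Proof of Lemma 5.4.** Consider the ranges $S(x,y)\subseteq H$ for $x,y\in D$. For $Y\subseteq H$ with $|Y|=10n$, the set $Y\cap S(x,y)$ is determined by the cells of $Y$ that contain $x$ and $y$. By Section 3.2 there are at most $(10e)^{2n}<2^{10n}$ such sets. The VC dimension is therefore less than $10n$.

Apply Theorem 3.1 with $v=10n$ and $\epsilon=1/(2sL)$. The required sample size is exactly $m$. So with probability at least $1/2$, the sample $\Pi$ meets every $S(x,y)$ of weight greater than $\epsilon\,\omega(H)$. This event concerns all pairs of states and does not depend on the teacher's choices in this round.

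Suppose that the event occurs and that EXPLORE returns an obstruction $\sigma$. No member of $\Pi$ separates a gap $(x,y)$ of $\sigma$, so $\omega(S(x,y))\le\epsilon\,\omega(H)$ for each gap. There are at most $L$ gaps. Hence $\omega(S(\sigma))\le\omega(H)/(2s)$, and $\sigma$ is appended. ∎

**Proof of Lemma 5.5.** This is the potential argument of [5, 9]. By Lemma 5.3, we may regard the certificate as a set $\Pi^*\subseteq H$ with at most $s$ elements. It meets $S(\sigma)$ for every $L$-obstruction $\sigma$.

Suppose that $\mathcal O$ reaches $4sh$ entries. Then some member of $\Pi^*$ has been doubled at least $4h$ times, so its weight is at least $16^h$. On the other hand, each appended obstruction multiplies the total weight by at most $1+1/(2s)$. Thus

$$16^h\le\omega(H)\le2^h\Bigl(1+\frac1{2s}\Bigr)^{4sh}\le(2e^2)^h .$$

This is impossible, because $2e^2<16$. ∎

**Proof of Lemma 5.6.** Let $z_1,\dots,z_k$ be the endpoints of the gaps of the obstructions in $\mathcal O$, together with those of $\sigma$ if it is given. Then $k\le8sLh$. The weight of $(w,b)$, and its membership in $S(\sigma)$, depend only on which of the inequalities $w\cdot z_i\le b$ hold.

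These inequalities are linear in the $n+1$ integer unknowns $(w,b)$, and their negations are $w\cdot z_i\ge b+1$. By (1), they divide $H$ into at most $(k+1)^{n+1}$ classes. Each class is the set of integer points of a polytope. We list the classes by inserting the inequalities one at a time and discarding empty classes.

Theorem 3.2(2) counts the points of each class inside any axis-parallel box. Weights have $O(sh)$ bits. We can therefore compute $\omega(H)$, $\omega(S(\sigma))$, and the weight of any box in polynomial time.

To sample, draw a uniform integer $u\in[1,\omega(H)]$ by rejection from random bits. Return the lexicographically first element of $H$ at which the cumulative weight reaches $u$. Binary search on one coordinate after another finds this element with polynomially many box weights. ∎

**Proof of Theorem 5.7.** Part 1 follows from Lemmas 5.2 and 5.5.

For part 2, call a round successful if it returns an invariant or extends $\mathcal O$. The algorithm stops after at most $4sh$ successful rounds. By Lemma 5.4, the number of rounds is stochastically dominated by the number of fair coin tosses needed to obtain $4sh$ heads. The mean of that number is $8sh$. For $t=16(sh+\lceil\ln(1/\delta)\rceil)$ we have $4sh\le t/4$. By the Chernoff bound, $t$ tosses give fewer than $t/4$ heads with probability at most $e^{-t/16}\le\delta$.

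Part 3 follows from part 2 and Lemmas 5.2 and 5.6. Each cell is stored as the vector of truth values of the sampled predicates.

For part 4, run LEARN$(2^i,2^j)$ for $i,j\ge0$, in order of increasing $i+j$, until an invariant is returned. A certificate remains a certificate when $s$ or $L$ is increased. By part 1, every call that is made therefore satisfies $2^{i+j}\le4sL$. There are $O(\log^2(2sL))$ such calls, and parts 1 and 3 give the size and time bounds. ∎

**Proof of Theorem 6.2.**

*Step 1: a finite form of expansivity.* We use a compactness argument that is standard in topological dynamics. We claim that there is an integer $K\ge1$, depending only on $\mathcal C$, for which no sequence $z_{-K},\dots,z_K$ satisfies

$$\|z_0\|=1,\qquad \|z_j\|\le2\ \ (|j|\le K),\qquad \operatorname{dist}\bigl((z_j,z_{j+1}),\mathcal C\bigr)\le\frac1K\ \ (-K\le j<K). \tag{2}$$

Otherwise, choose such a sequence for every $K$ and pass to a subsequence that converges at every index. The limit is bounded and nonzero. Its consecutive pairs lie in the closed set $\mathcal C$, which contradicts expansivity.

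*Step 2: additional predicates.* Put $R=4K\beta$ and $t_0=0$. Define

$$t_{r+1}=\begin{cases}t_r+1,&t_r<R,\\ t_r+\lfloor t_r/(4K)\rfloor,&t_r\ge R,\end{cases}$$

and stop at the first term that is at least $N$. From $R$ onward, each step multiplies the term by at least $1+1/(8K)$. So there are $O(K\beta+K\log N)$ terms.

Let $\Pi_0$ consist of the predicates $\xi\le t_r$ and $-\xi\le t_r$, for every coordinate $\xi$ and every $r$. Suppose that $x\sim_{\Pi_0}y$. Then corresponding coordinates of $x$ and $y$ are both zero, or they have the same sign and their absolute values lie in the same interval $(t_r,t_{r+1}]$. It follows that

$$\|x-y\|\le\frac{\|x\|}{4K},\qquad\text{and}\qquad x=y\ \text{ if }\ \|x\|\le R. \tag{3}$$

*Step 3: few gaps.* Consider a $\Pi_0$-pseudo-run $(x_0,y_0),\dots,(x_k,y_k)$. Since $(y_j,x_{j+1})\in T$, the first part of (3) gives

$$\operatorname{dist}\bigl((x_j,x_{j+1}),\mathcal C\bigr)\le\beta+\frac{\|x_j\|}{4K}.$$

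Suppose that $K\le i\le k-K$ and $\|x_i\|>R$. We claim that some $j$ with $|j-i|\le K$ has $\|x_j\|>2\|x_i\|$. If not, set $z_j=x_{i+j}/\|x_i\|$. Consecutive pairs of this sequence lie within distance

$$\frac\beta R+\frac2{4K}=\frac3{4K}$$

of $\mathcal C$. So the sequence satisfies (2), contrary to Step 1.

Let $W=\lceil\log_2N\rceil$, and suppose that $KW\le i\le k-KW$ and $\|x_i\|>R$. Each use of the claim moves the index by at most $K$, so we can use it $W$ times in succession. We reach a state of norm greater than $2^WR>N$, which is impossible.

Thus $\|x_i\|\le R$ for all such $i$, and (3) gives $x_i=y_i$. Gaps occur only among the first $KW$ and the last $KW$ pairs.

*Step 4: the certificate.* Let $\Pi^*$ consist of $\Pi_0$ and the predicates of the given invariant. Every $\Pi^*$-pseudo-run ends in $Q$ by Lemma 4.2, and it has at most $2KW$ gaps by Step 3. Hence $\Pi^*$ is an $(s+|\Pi_0|,\,2KW+1)$-certificate. Now apply Theorem 5.7(4). ∎

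**Proof of Theorem 6.3.** Let $\Pi^*$ be the set of predicates of the ranked invariant. By (1), the function $\rho$ takes at most $(s+1)^n$ values. After renumbering these values, we may assume that $L\le(s+1)^n$.

Every $\Pi^*$-pseudo-run stays in $I$ by Lemma 4.2, and it satisfies $\rho(x_i)=\rho(y_i)>\rho(x_{i+1})$. It therefore has at most $L$ pairs. So $\Pi^*$ is an $(s,L+1)$-certificate, and Theorem 5.7(4) applies. ∎

**Proof of Lemma 6.4.** Write $f(x)=Ax+b$ and $x_i=f^i(x)$. Let $G$ be the polyhedron defined by the guard together with $\|x\|\le N$ and $\|f(x)\|\le N$. We must express that $x\in D$ and that, for some $t\ge0$, we have $x'=x_t$ and $x_0,\dots,x_{t-1}\in G$.

Let $q$ be a common multiple of the orders of all roots of unity of degree at most $n$. It depends only on $n$. Define

$$e_i=(A^q-\mathrm{Id})(x_{i+1}-x_i)=x_{i+q+1}-x_{i+q}-x_{i+1}+x_i .$$

Then $e_i=A^ie_0$. On a run of length $t$, we have $\|e_i\|\le4N$ for $i\le t-q-1$.

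By semisimplicity, $A^q-\mathrm{Id}$ vanishes on the generalized eigenspace of every root of unity. Hence $e_0$ lies in the sum of the other generalized eigenspaces.

*Case 1: $e_n\ne0$.* We show that the run is short. We may assume that $t\ge q+n$.

Let $\mu$ be the monic polynomial of least degree $k$ with $\mu(A)e_0=0$. It is rational and divides the characteristic polynomial of $A$, so it has integer coefficients and $k\le n$. It is not a power of $X$, because $e_n\neq0$. None of its roots is a root of unity.

Kronecker's theorem states that a nonzero algebraic integer whose conjugates all have modulus at most $1$ is a root of unity. So a root $\lambda$ of $\mu$ of largest modulus satisfies $|\lambda|>1$. Only finitely many monic integer polynomials of degree at most $n$ have all their roots of modulus at most $2$. Therefore $|\lambda|\ge1+\gamma$, where $\gamma>0$ depends only on $n$.

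Put $\nu=\mu/(X-\lambda)$ and $v=\nu(A)e_0$, so that $Av=\lambda v$. The integer vectors $e_0,\dots,e_{k-1}$ are linearly independent, so some $k\times k$ minor of their matrix is a nonzero integer. Since $\nu$ is monic of degree $k-1$, replacing $e_{k-1}$ by $v$ leaves that minor unchanged. Hence

$$1\le n!\,(4N)^{n-1}\|v\| .$$

Let $\|A\|$ be the operator norm, which bounds every root of $\nu$. The absolute values of the coefficients of $\nu$ sum to at most $(1+\|A\|)^n$. For $i=t-q-n$, this gives

$$|\lambda|^i\|v\|=\|\nu(A)e_i\|\le4N(1+\|A\|)^n .$$

Together, the two estimates yield $(1+\gamma)^{t-q-n}\le n!\,(4N)^n(1+\|A\|)^n$. So $t\le t_1$ for an explicit bound $t_1=O(\log N+\log(1+\|A\|))$. We choose $t_1\ge q+n$.

*Case 2: $e_n=0$.* Then $e_i=0$ for all $i\ge n$. The vector $u=x_{i+q}-x_i$ is therefore the same for all $i\ge n$, and $Au=u$.

Let $E$ be the projection onto $\ker(A-\mathrm{Id})$ along $\operatorname{im}(A-\mathrm{Id})$. It exists by semisimplicity and is a rational matrix. From $x_{i+1}-x_i=(A-\mathrm{Id})x_i+b$ we obtain

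$$u=Eu=qEb .$$

In particular, $u$ does not depend on $x$.

For $t\ge n+q$, write $t=n+j+\kappa q$ with $0\le j<q$ and $\kappa\ge1$. Then $x_t=x_{n+j}+\kappa u$. From index $n$ onward, the states in each residue class modulo $q$ form an arithmetic progression. Since $G$ is convex, all of $x_0,\dots,x_{t-1}$ lie in $G$ exactly when the first $n+q$ and the last $q$ of them do. The last $q$ are $x_{n+j+i}+(\kappa-1)u$ for $0\le i<q$. For each $j$, all these conditions are linear in $(x,x',\kappa)$, and so is the condition $e_n=0$.

The required formula is the disjunction of these $q$ cases, with $\kappa$ existentially quantified, and of the explicit unrollings for $0\le t\le t_1$. Its length is polynomial, and it can be computed in polynomial time. ∎

**Proof of Theorem 6.5.** Let $R_v\subseteq D\times D$ be the reflexive transitive closure of the self-loop at $v$, as given by Lemma 6.4. Form an LIA system with states $(x,j)$ in the box of radius $\max(N,2V)$ in dimension $n+1$. Its transitions are

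$$(x,2v-1)\to(x',2v)\ \text{ if }R_v(x,x'),\qquad (x,2u)\to(x',2v-1)\ \text{ if }T_{uv}(x,x').$$

Its initial states are $(x,2v-1)$ with $x\in P_v$. Its forbidden states are $(x,2v)$ with $x\in D\setminus Q_v$.

If $(I_v)$ is the given invariant, then $\bigcup_v I_v\times\{2v-1,2v\}$ is an invariant of the new system. The function $2V+1-j$ shows that it is $(s+2n+2V+1,\,2V)$-ranked. By Theorems 6.3 and 3.2, we find an invariant $J$ of the new system in expected time $\mathrm{poly}(s,\ell)$.

Put $J_j=\{x\in D:(x,j)\in J\}$ and $I'_v=R_v(J_{2v-1})$. Each $I'_v$ is defined by an existential LIA formula, and

$$P_v\subseteq J_{2v-1}\subseteq I'_v\subseteq J_{2v}\subseteq Q_v .$$

The set $I'_v$ is closed under the self-loop because $R_v$ is transitive. Finally, $T_{uv}(I'_u)\subseteq T_{uv}(J_{2u})\subseteq J_{2v-1}\subseteq I'_v$. ∎

**Proof of Theorem 6.6.** Add a counter $j$, and work in the box of radius $\max(N,L)$. The initial states are $P\times\{0\}$, and the forbidden states are $(D\setminus Q)\times\{0,\dots,L\}$. There is a transition $(x,j)\to(x',j+1)$ whenever $(x,x')\in T$ and $0\le j<L$.

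If $I$ is the given invariant, then $I\times\{0,\dots,L\}$ is $(s+2n+L+2,\,L+1)$-ranked. Theorems 6.3 and 3.2 give an invariant $J$ in the stated time. The sets

$$I_j=\{x\in D:(x,i)\in J\text{ for some }0\le i\le j\}$$

satisfy the required inclusions.

Suppose that $(x,x')\in T$ is a counterexample to $I_j$ with $j<L$. Then $x'\in I_{j+1}$, so this transition is not a counterexample to any later set. Each transition is therefore a counterexample to at most one of $I_0,\dots,I_{L-1}$. ∎

**Proof of Theorem 6.7.** We combine the Chinese remainder encoding of [28] with a loop that enumerates assignments, an idea used for propositional systems in [11].

Let $\varphi$ be a $k$-CNF formula in $v$ variables, with $k$ fixed and $v$ large. Split the variables into $\lceil v/g\rceil$ blocks of size at most $g=\lceil2\log_2v\rceil$. Assign distinct primes $p_j\in[2^g,2^{g+1})$ to the blocks. Enough such primes exist by Chebyshev's estimates. Their product $M$ is at most $2^{v+o(v)}$.

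An integer $t\in[0,M)$ encodes an assignment: block $j$ is read from the low-order bits of $t\bmod p_j$. By the Chinese remainder theorem, every assignment is encoded. Whether $t$ falsifies a given clause depends only on $t$ modulo a product of at most $k$ of the primes.

We can therefore compute, in polynomial time, a list of pairs $(a,r)$ with $0\le r<a$ such that $t$ falsifies $\varphi$ exactly when $t\equiv r\pmod a$ for some listed pair. Define

$$F(t,y)\ \equiv\ \bigvee_{(a,r)}\ t=ay+r .$$

An integer $t\in[0,M)$ falsifies $\varphi$ exactly when $F(t,y)$ holds for some integer $y$. Any such $y$ lies in $[0,M]$.

*Parts 1 and 2.* Take $N=M$, $P=\{x=0\}$ and $Q=\{x<M\}$. Allow the transition $(x,y)\to(x+1,y')$, for arbitrary $y'$, whenever $F(x,y)$ holds. The function $N-x$ is a linear ranking function.

If $t\in[0,M)$ satisfies $\varphi$, then no transition starts at $x=t$, so $x\le t$ is an invariant. If $\varphi$ is unsatisfiable, then the system reaches $x=M$ in $M$ steps.

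Taking $k=3$ proves NP-hardness. The same reduction works with the unit updates $y\leftarrow y\pm1$, which are always enabled, and $x\leftarrow x+1$, which is guarded by $F$.

For part 2, use the first system with $L=M$. An algorithm with the stated running time would decide $k$-SAT in time $2^{(1-\eta)v+o(v)}$ for every $k$, contrary to the hypothesis.

*Part 3.* Use states $(x,y,z)$, and take $N=10M^2$, $P=\{x\le1\}$ and $Q=\{x<2M\}$. The transitions are

$$(2t,y,0)\to(2t+3,y,1)\qquad\text{for }0\le t<M\text{ with }F(t,y).$$

The set $\{x\le1\}\cup\{x\le3,\ z\ge1\}$ is a $(3,2)$-ranked invariant, with rank $2$ on $z\le0$ and rank $1$ elsewhere. So the system has a $(3,3)$-certificate. If $t\in[0,M)$ satisfies $\varphi$, then $x\le2t+1$ is an invariant of size one.

Conversely, suppose that $\varphi$ is unsatisfiable and that an invariant $I$ of size one exists. The complement of a predicate is a predicate, so $I$ is a predicate. It contains $(1,0,0)$ but not $(2M,0,0)$. It therefore has the form $x\le\theta(y,z)$ with $\theta$ affine.

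Since $P\subseteq I\subseteq Q$, we have $1\le\theta(y,z)<2M$ for all integers $y,z\in[-N,N]$. So both slopes of $\theta$ have absolute value at most $1/(10M)$. With $\theta_0=\theta(0,0)$, this gives

$$|\theta(y,z)-\theta_0|\le\tfrac15\qquad\text{for }0\le y\le M,\ z\in\{0,1\}.$$

Let $t=\lfloor(\theta_0-\frac12)/2\rfloor$, which lies in $[0,M)$. Choose $y\in[0,M]$ with $F(t,y)$. Then

$$2t\le\theta_0-\tfrac12<\theta(y,0)\qquad\text{and}\qquad 2t+3>\theta_0+\tfrac12>\theta(y,1).$$

The transition from $(2t,y,0)$ thus leaves $I$, a contradiction. ∎
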